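# A Simple Approximation Scheme for Metric Min-Sum Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Fernandez de la Vega, Karpinski, Kenyon, and Rabani that metric min-sum $k$-clustering has a polynomial time approximation scheme for every fixed $k$. Our algorithm meets their time bound. We attach a weight to each way of placing a point in a cluster, so that every intra-cluster distance is at most a product of two weights. Once the overly heavy placements are discarded, one random sample and a greedy rule find all the clusters together, whatever their sizes and mutual distances.

## 1 Introduction

**Problem statement and motivation.** Let $V$ be a set of $n$ points with a metric $\delta$. The Min-Sum All-Pairs $k$-Clustering problem asks for a partition of $V$ into $k$ clusters that minimizes the total distance between points sharing a cluster. The main theorem of Fernandez de la Vega, Karpinski, Kenyon, and Rabani [6, Theorem 14] states that, for fixed $k$ and every $\epsilon>0$, a randomized algorithm finds a $(1+\epsilon)$-approximate solution in time

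$$O\left(n^{2k}+n^{k+1}2^{\tilde O(1/\epsilon^{3k+1})}\right). \tag{1}$$

There are two obstacles. The optimum may be negligible compared with the sum of all distances, so approximating Max-$k$-Cut is not enough. Also, some clusters may be too small for a uniform sample to find. The proof in [6] therefore distinguishes large clusters from small ones and groups the large clusters that are not well separated. It then bounds two kinds of misclassification, recurses on the small clusters, and calls an approximation scheme for Metric Max-$k$-Cut inside each group.

**Our results.** We prove the theorem with no classification of clusters, no recursion, and no outside approximation scheme. The only tools are the triangle inequality, Markov's inequality, and the variance of a sample mean. The running time is $n^{k+1}(\log n)^k2^{O(1/\epsilon^6)}$, which is within (1) (Theorem 7).

The idea is to guess a center $c_i$ and a scale $a_i$ for each cluster, and to give the placement of $x$ in cluster $i$ the weight $a_i\delta(x,c_i)+1/a_i$. The distance between two points placed in the same cluster is at most the product of their weights. For the right guess, an optimal clustering has total weight $O(\sqrt{\mathrm{OPT}})$. We can afford to forbid every placement that is much heavier than the lightest placement of the same point. After that, *all the remaining placements together* weigh only $O(\sqrt{\mathrm{OPT}}/\epsilon)$. It thus suffices to achieve an additive error that is a small fraction of the squared total weight, and sampling does this easily.

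Sections 2–4 contain the whole proof. Two short supplements follow. Section 5 treats squared Euclidean distance. Section 6 changes the first step of the algorithm to obtain the running time $2^{\mathrm{poly}(k/\epsilon)}n^2(\log n)^{k+1}$. We do not discuss the outlier and median variants in [6].

**Related work.** Guttmann-Beck and Hassin [11] obtained a 2-approximation by guessing cluster centers and sizes. Indyk [13] gave an approximation scheme for $k=2$, using the Metric Max-Cut scheme of Fernandez de la Vega and Kenyon [8]. The extension to fixed $k$ is in [6, 7]. Czumaj and Sohler [2] gave a sublinear time constant factor approximation for small $k$.

Recently, Karthik, Lee, Rabani, Schwiegelshohn, and Zhou [14] gave an approximation scheme with running time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. It also groups neighboring clusters and solves a maximum cut problem in each group. In addition, it uses adaptive sampling and a separate stage for points far from their centers. Its dependence on $n$ is better than ours, while our dependence on $k$ is singly exponential.

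Several of our ingredients are borrowed. Our weight is a rescaling of the estimate $|C_i|\delta(x,c_i)$ of [6], plus an additive term. That term amounts to a slack of order $\mathrm{OPT}/|C_i|^2$ in the distance, which also appears in [3, 14]. Trying all labelings of a sample is due to Arora, Karger, and Karpinski [1] and Fernandez de la Vega [4]. Vertex weights are used to make instances of maximization problems dense in [5, 8]. Lemma 6 is a version of the hybrid argument of Goldreich, Goldwasser, and Ron [9] and Mathieu and Schudy [15], applied to copies of the whole point set. What we believe to be new is the reduction of the entire clustering problem to one such dense problem, by cluster-dependent weights and pruning (Proposition 1 and Lemmas 3 and 4).

## 2 Preliminaries

We assume that $2\le k<n$ and $0<\epsilon\le1$. Distinct points may be at distance zero. An arithmetic operation, a distance evaluation, and a uniform draw from $[0,1]$ each take unit time. Except in Section 6, hidden constants may depend on $k$.

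Put $\delta(x,C)=\sum_{y\in C}\delta(x,y)$. The cost of a clustering $C_1,\dots,C_k$ is $\sum_i\sum_{x\in C_i}\delta(x,C_i)$, and $\mathrm{OPT}$ is the minimum cost. This counts each pair twice, which does not affect approximation ratios. We allow empty clusters, since moving a point into an empty cluster never increases the cost.

A *placement* is a pair $(x,i)\in V\times\{1,\dots,k\}$. We identify a clustering with the $0/1$ vector $z$, indexed by placements, in which $z_{(x,i)}=1$ if and only if $x\in C_i$. Define a symmetric matrix $A$ and a quadratic form $Q$ by

$$A_{(x,i),(y,j)}=\begin{cases}\delta(x,y)&\text{if } i=j,\\ 0&\text{otherwise,}\end{cases}\qquad\qquad Q(v)=v\cdot Av.$$

The cost of a clustering $z$ is then $Q(z)$.

**Definition:** Given *centers* $c_1,\dots,c_k\in V$ and *scales* $a_1,\dots,a_k>0$, the *weight* of the placement $(x,i)$ is

$$f_{(x,i)}=a_i\,\delta(x,c_i)+\frac1{a_i}.$$

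**Proposition 1.** For all placements $p,q$, we have $0\le A_{pq}\le f_pf_q$. Hence $v\cdot Av'\le(f\cdot v)(f\cdot v')$ for all nonnegative vectors $v,v'$.

**Proof:** We need only consider $p=(x,i)$ and $q=(y,i)$. The product $f_pf_q$ expands into four nonnegative terms. Two of them are $\delta(x,c_i)$ and $\delta(y,c_i)$, whose sum is at least $\delta(x,y)$. □

To *mix* clusterings $z_1,\dots,z_T$, let each point independently draw a uniform $r\in\{1,\dots,T\}$ and take its placement in $z_r$.

**Proposition 2.** The mixed clustering $z$ satisfies $E[Q(z)]=Q\big((z_1+\dots+z_T)/T\big)$.

**Proof:** We have $E[z]=(z_1+\dots+z_T)/T$. The entries $z_p$ and $z_q$ are independent unless $p$ and $q$ place the same point, and in that case $A_{pq}=0$. □

## 3 A PTAS for Arbitrary Metrics

Put $\lambda=\lceil128k^2/\epsilon\rceil$ and $T=k^2\lambda^3$. One run of the algorithm returns the cheapest candidate produced by the following steps, with costs compared in the original units.

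1. *Guess.* Draw $c_1$ uniformly from $V$, and try all $c_2,\dots,c_k\in V$. Let $\Delta=\max_x\min_i\delta(x,c_i)$. If $\Delta=0$, assign each point to a nearest center and return this clustering, which has cost zero. Otherwise, rescale the distances so that $\Delta=1$, and try all scales $a_1,\dots,a_k$ that are integer powers of two in $[\frac1{4n},n]$.

2. *Prune.* Call $(x,i)$ *admissible* if $f_{(x,i)}\le\lambda\min_jf_{(x,j)}$. Let $P$ be the set of admissible placements, and put $F=\sum_{p\in P}f_p$. A clustering is *admissible* if all its placements are.

3. *Sample.* Draw $q_1,\dots,q_{T^2}\in P$ independently, choosing $q$ with probability $f_q/F$. Try all subsets $J\subseteq\{1,\dots,T^2\}$. For each of them, define a vector $g$ by
$$g_p=\frac F{T^2}\sum_{s\in J}\frac{A_{pq_s}}{f_{q_s}}.$$

4. *Assign greedily.* For $r=1,\dots,T$, let $z_r$ be an admissible clustering that minimizes the inner product with
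$$A(z_1+\dots+z_{r-1})+(T-r)\,g.$$
That is, each point takes its admissible placement with the smallest entry in this vector.

5. *Mix* $z_1,\dots,z_T$ to obtain a candidate.

For the right $J$, the vector $g$ estimates $Au$, where $u$ is an unknown near-optimal clustering. One can view step 4 as clustering $T$ copies of $V$ in turn. Each copy responds to the copies already clustered, and uses $g$ to act as though all later copies will follow $u$.

## 4 Analysis of the Algorithm

Fix an optimal clustering $z^*$ with nonempty clusters $C_1^*,\dots,C_k^*$ of sizes $n_1\ge\dots\ge n_k$. For given centers and scales, let $S=f\cdot z^*$ be its weight. Within an iteration of step 1, all costs, including $\mathrm{OPT}$, refer to the rescaled distances.

**Lemma 3.** With probability at least $\frac1{2k}$, step 1 either returns a clustering of cost zero or tries centers and scales for which $S^2\le16k^2\,\mathrm{OPT}$.

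**Proof:** The average of $\delta(c,C_i^*)$ over $c\in C_i^*$ is at most $\mathrm{OPT}/n_i$. So at least half of the points $c\in C_i^*$ satisfy $\delta(c,C_i^*)\le2\,\mathrm{OPT}/n_i$. Call these points *central* in $C_i^*$. Since $n_1\ge n/k$, the point $c_1$ is central in $C_1^*$ with probability at least $\frac1{2k}$. In that event, consider an iteration in which every $c_i$ is central in $C_i^*$.

If $\Delta=0$ we are done, so let $\Delta=1$. Some point is at distance at least $1$ from every center, including the one in its own optimal cluster, so $\mathrm{OPT}\ge1$. Assigning each point to a nearest center shows that $\mathrm{OPT}\le2n^2$. Thus $\sigma=\sqrt{\mathrm{OPT}}$ lies in $[1,2n]$, and step 1 tries the powers of two with $\frac{n_i}{2\sigma}<a_i\le\frac{n_i}\sigma$. For these scales,

$$S=\sum_{i=1}^k\left(a_i\,\delta(c_i,C_i^*)+\frac{n_i}{a_i}\right)\le k\,(2\sigma+2\sigma)=4k\sigma.\qquad\square$$

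The next three lemmas hold for any fixed centers and scales. The first shows that pruning leaves little weight and does little harm.

**Lemma 4.** We have $F\le k\lambda S$, and some admissible clustering $u$ satisfies $Q(u)\le\mathrm{OPT}+2S^2/\lambda$.

**Proof:** A point has at most $k$ admissible placements, each at most $\lambda$ times as heavy as its placement in $z^*$. This gives the first claim.

To obtain $u$ from $z^*$, move each point whose placement is inadmissible to its lightest placement. Let $v$ be the indicator vector of the new placements. Every move divides the weight of the point's placement by more than $\lambda$, so $f\cdot v\le S/\lambda$ and $f\cdot u\le S$. If two points share a cluster in $u$ but not in $z^*$, at least one of them was moved. Therefore, by Proposition 1,

$$Q(u)\le Q(z^*)+2\,v\cdot Au\le\mathrm{OPT}+2S^2/\lambda.\qquad\square$$

Fix this $u$, which does not depend on the sample. From now on, consider the iteration of step 3 in which $J=\{s: u_{q_s}=1\}$, and put

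$$\eta=\sum_{p\in P}\big|g_p-(Au)_p\big|.$$

**Lemma 5.** $E[\eta]\le F^2/T$.

**Proof:** The entry $g_p$ is the mean of the $T^2$ independent variables $FA_{pq_s}u_{q_s}/f_{q_s}$. Each has expectation $\sum_{q\in P}A_{pq}u_q$, which equals $(Au)_p$ because $u$ is admissible. Each lies in $[0,Ff_p]$ by Proposition 1. Hence

$$E\,\big|g_p-(Au)_p\big|\le\sqrt{\mathrm{Var}(g_p)}\le Ff_p/T.$$

Now sum over $p\in P$. □

**Lemma 6.** For every outcome of the sample, $Q\big((z_1+\dots+z_T)/T\big)\le Q(u)+\eta+F^2/T$.

**Proof:** Put $h_r=z_1+\dots+z_r+(T-r)u$, so that $h_0=Tu$ and $h_T=z_1+\dots+z_T$. Fix $r\ge1$ and let $b=h_r-z_r=h_{r-1}-u$.

The vector used in round $r$ of step 4 equals $Ab+(T-r)(g-Au)$. Since $u$ is admissible, the inner product of this vector with $z_r-u$ is at most zero. The entries of $z_r-u$ lie in $[-1,1]$ and vanish outside $P$, so

$$(z_r-u)\cdot Ab\le(T-r)\,\eta.$$

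Also, $Q(u)\ge0$, and $Q(z_r)\le(f\cdot z_r)^2\le F^2$ by Proposition 1. Thus

$$Q(h_r)-Q(h_{r-1})=2(z_r-u)\cdot Ab+Q(z_r)-Q(u)\le2(T-r)\,\eta+F^2.$$

Summing over $r$ gives $Q(h_T)\le T^2Q(u)+T^2\eta+TF^2$. Divide by $T^2$. □

The four lemmas combine to give the main theorem.

**Theorem 7.** For every fixed $k$ and every $\epsilon>0$, there is a randomized algorithm for Metric Min-Sum All-Pairs $k$-Clustering that, with probability at least $3/4$, returns a clustering of cost at most $(1+\epsilon)\,\mathrm{OPT}$. Its running time is $n^{k+1}(\log n)^k2^{O(1/\epsilon^6)}$, and in particular is within (1).

**Proof:** Suppose that step 1 tries centers and scales with $S^2\le16k^2\,\mathrm{OPT}$. Let $z$ be the candidate produced for them and for the set $J$ fixed above. By Proposition 2 and Lemmas 4–6,

$$E[Q(z)]-\mathrm{OPT}\;\le\;\frac{2S^2}\lambda+\frac{2F^2}T\;\le\;\frac{4S^2}\lambda\;\le\;\frac\epsilon2\,\mathrm{OPT}.$$

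The middle inequality uses $F\le k\lambda S$ and $T=k^2\lambda^3$. Since $Q(z)-\mathrm{OPT}\ge0$, Markov's inequality gives $Q(z)\le(1+\epsilon)\,\mathrm{OPT}$ with probability at least $1/2$. By Lemma 3, one run succeeds with probability at least $\frac1{4k}$. The best of $8k$ independent runs fails with probability at most $e^{-2}<1/4$.

Step 1 makes $O(n^{k-1}(\log n)^k)$ choices. For each of them, step 3 tries $2^{T^2}$ subsets, where $T^2=O(k^{16}/\epsilon^6)$. For each subset, computing $g$, the clusterings $z_r$, the candidate, and its cost takes $O(T^2n^2)$ operations. This gives the stated running time.

Finally, the inequality $\alpha\beta\le\alpha^2+\beta^2$ bounds this running time by

$$n^{k+1}(\log n)^{2k}+n^{k+1}2^{O(1/\epsilon^6)}.$$

As $k\ge2$, the first term is $O(n^{2k})$, and $6<3k+1$. So (1) holds. □

## 5 Squared Euclidean Distance

Now let $V\subset\mathbb R^d$ and $\delta(x,y)=\|x-y\|_2^2$. This function satisfies $\delta(x,y)\le2\delta(x,c)+2\delta(y,c)$.

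**Corollary 8.** Theorem 7 also holds for squared Euclidean distance.

**Proof:** Proposition 1 holds with an extra factor of $2$. In Lemma 3 we get $\mathrm{OPT}\le4n^2$, which still gives $\sigma\le2n$. The error terms $2S^2/\lambda$ and $F^2/T$ in Lemmas 4–6 double, and doubling $\lambda$ compensates for this. □

For this distance, [6, Theorem 17] gives a deterministic algorithm with running time $n^{O(k/\epsilon^4)}$. We include a short proof for completeness, with no claim of novelty. It combines the algorithm of [6] with the sampling argument of Inaba, Katoh, and Imai [12]. Vector operations are counted at unit cost.

**Theorem 9.** For squared Euclidean distance, a clustering of cost at most $(1+\epsilon)\,\mathrm{OPT}$ can be found deterministically in time $n^{O(k/\epsilon)}$.

**Proof:** Let $\bar C$ denote the mean of a nonempty cluster $C$. Expanding squares gives

$$\delta(c,C)=\delta(\bar C,C)+|C|\,\delta(c,\bar C)\quad\text{for all }c\in\mathbb R^d.$$

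Summing over $c\in C$ shows that the cost of $C$ is $2|C|\,\delta(\bar C,C)$. If $c$ is the mean of $m=\lceil1/\epsilon\rceil$ independent uniform points of $C$, then $E[\delta(c,\bar C)]=\delta(\bar C,C)/(m|C|)$. Hence some such mean satisfies $\delta(c,C)\le(1+\epsilon)\,\delta(\bar C,C)$.

Try all cluster sizes $n_1,\dots,n_k$ and all means $c_1,\dots,c_k$ of $m$-point multisets from $V$. For each choice, use minimum cost bipartite matching to minimize $\sum_i2n_i\,\delta(c_i,C_i)$ over the clusterings with these sizes. This sum is always at least the cost of the clustering. For the right choice, its value at the optimal clustering is at most $(1+\epsilon)\,\mathrm{OPT}$. Return the cheapest clustering found. □

## 6 A Faster Metric Algorithm

We return to metrics. The exponent of $n$ in Theorem 7 grows with $k$ only because step 1 enumerates the centers. We can instead look for them among the centers of dense balls. Related density scales are used in [3, 16].

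We use the farthest-first traversal of Gonzalez [10]. Given a nonempty $H\subseteq V$, it picks any point of $H$, and then $k-1$ times adds a point of $H$ farthest from those already picked. Let $\Delta(H)$ be the largest distance from a point of $H$ to its nearest picked point. If $\Delta(H)>0$, one more step yields $k+1$ points at pairwise distances at least $\Delta(H)$.

**Theorem 10.** The guarantee of Theorem 7 can be achieved in time $2^{O(k^{16}/\epsilon^6)}\,n^2(\log n)^{k+1}$, where the hidden constant is absolute.

**Proof:** If $\Delta(V)=0$, the picked points give a clustering of cost zero. Otherwise rescale so that $\Delta(V)=1$. Two of any $k+1$ points share a cluster, so $1\le\mathrm{OPT}\le2n^2$.

Replace step 1 as follows. Try all powers of two $\sigma\in[1,4n]$ and $m_1,\dots,m_k\in[1,n]$. Put $a_i=m_i/\sigma$ and $\rho_i=\sigma^2/m_i^2$. Let $H_i$ be the set of points that have at least $m_i/2$ points of $V$ within distance $2\rho_i$. Skip the choice if some $H_i$ is empty. Otherwise, try as $c_i$ each of the $k$ points picked by the traversal of $H_i$.

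Consider a choice with $\mathrm{OPT}\le\sigma^2\le4\,\mathrm{OPT}$ and $m_i\le n_i<2m_i$ for all $i$. Some $c\in C_i^*$ has $\delta(c,C_i^*)\le\sigma^2/n_i\le n_i\rho_i$, and this $c$ lies in $H_i$ by Markov's inequality.

We claim that $\Delta(H_i)\le8\rho_i$. If not, there are $k+1$ disjoint sets of $s=\lceil m_i/2\rceil$ points each, with all distances between different sets exceeding $4\rho_i$. By convexity, any $k$-clustering puts at least $(k+1)^2s^2/k$ ordered pairs of these points in a common cluster, counting the pairs $(x,x)$. At most $(k+1)s^2$ of these pairs lie within one set, so more than $s^2$ join different sets. Then $\mathrm{OPT}>4\rho_is^2\ge\sigma^2$, a contradiction.

Some tried center $c_i$ is therefore within $8\rho_i$ of $c$, and satisfies $\delta(c_i,C_i^*)\le9n_i\rho_i$. For these centers,

$$S\le\sum_{i=1}^k\left(9a_in_i\rho_i+\frac{n_i}{a_i}\right)=10\sigma\sum_{i=1}^k\frac{n_i}{m_i}\le40k\sqrt{\mathrm{OPT}}.$$

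With $\lambda$ multiplied by $100$, the proof of Theorem 7 shows that a run succeeds with probability at least $1/2$, so two runs suffice. The new first step makes $k^{O(k)}(\log n)^{k+1}$ choices, and each is processed in time $2^{O(k^{16}/\epsilon^6)}n^2$. □

## References

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.*, 58:193–210, 1999.

[2] A. Czumaj and C. Sohler. Small space representations for metric min-sum $k$-clustering and their applications. In *Proc. 24th STACS*, 2007, pages 536–548.

[3] A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.

[4] W. Fernandez de la Vega. MAX-CUT has a randomized approximation scheme in dense graphs. *Random Structures and Algorithms*, 8, 1996.

[5] W. Fernandez de la Vega, R. Kannan, M. Karpinski, and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In *Proc. 37th STOC*, 2005.

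[6] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani. Polynomial time approximation schemes for metric min-sum clustering. *Electronic Colloquium on Computational Complexity*, Report No. 25, 2002.

[7] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani. Approximation schemes for clustering problems. In *Proc. 35th STOC*, 2003.

[8] W. Fernandez de la Vega and C. Kenyon. A randomized approximation scheme for metric MAX-CUT. In *Proc. 39th FOCS*, 1998, pages 468–471.

[9] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45:653–750, 1998.

[10] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[11] N. Guttmann-Beck and R. Hassin. Approximation algorithms for min-sum $p$-clustering. *Discrete Appl. Math.*, 89:125–142, 1998.

[12] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *Proc. 10th Symp. on Computational Geometry*, 1994, pages 332–339.

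[13] P. Indyk. A sublinear time approximation scheme for clustering in metric spaces. In *Proc. 40th FOCS*, 1999.

[14] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

[15] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. In *Proc. 19th SODA*, 2008.

[16] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32:816–832, 2003.
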